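# Adaptive Context Tree Arithmetic Codes Are P-Complete to Decode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel context tree compressors gain speed by changing the format of the compressed file. We ask whether the ordinary single-stream formats could be decoded in parallel instead. We consider binary sequences of length $N$, context depth $O(\log N)$, and arithmetic coders with $\Theta(\log N)$ bits of precision that round probabilities to the nearest representable value. We prove that decoding is P-complete for context tree weighting and for the semi-predictive minimum description length code, although both can be encoded in polylogarithmic parallel time. Our reduction has nearly linear size, so a polynomial worst-case speedup of either decoder would give one for evaluating arbitrary Boolean circuits. If the symbol counts are refreshed only $E$ times, polynomially many processors can decode in $E\,\mathrm{polylog}\,N$ time. The exponent of $E$ cannot be lowered without a corresponding speedup in terms of circuit depth. Finally, with exact arithmetic, decoding is P-complete even when a nonadaptive tree source is given as part of the input.

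## I. Introduction

### A. Motivation

Context tree codes compress nearly optimally, but their decoders produce one symbol at a time. Krishnan and Baron [1] obtain a parallel algorithm by sending a minimum description length (MDL) tree together with its parameters, and then encoding $B$ blocks separately with logarithmic precision. They reject the semi-predictive approach, which sends only the tree, because each block would pay to learn the parameters again.

That argument concerns one way of dividing the work. Could a better algorithm decode the unmodified semi-predictive code, or context tree weighting (CTW) [2], in parallel? The sequential appearance of a decoder proves little: a single-stream two-pass decoder looks equally sequential, and it can be parallelized. We show that the two approaches differ in computational complexity, unless P = NC.

### B. Related work

Stassen and Tjalkens [3] and Willems [4] proposed parallel versions of CTW. As discussed in [1], the former retains a linear-time serial stage, and the latter synchronizes its statistics only from time to time. The second idea suggested our refresh period. Lin et al. [5] parallelize entropy decoding by storing additional entry points.

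Youssef [6] gave a polylogarithmic-time arithmetic encoder and noted the difficulty of parallel decoding. Edwards and Vishkin [7] parallelized both directions of Burrows–Wheeler compression, including Huffman decoding.

The closest hardness result is due to De Agostino [8], who proved that LZ78 *encoding* is P-complete. LZ78 decoding is parallelizable [9], so the situation for context trees is the reverse. We know of no earlier P-completeness result for decoding context tree arithmetic codes.

### C. Contributions

For the codes and finite precision coders specified in Section II, we show that (*i*) decoding is P-complete for CTW, for the semi-predictive code, and for the adaptive Markov code, even at depth $\epsilon\log N$; (*ii*) a circuit of size $n$ can be embedded in a sequence of length $n\,\mathrm{polylog}\,n$ at depth $O(\log n)$; and (*iii*) the number of times that the counts are refreshed plays the role of circuit depth. We also show that (*iv*) exact arithmetic decoding is P-complete for a given tree source of logarithmic depth with rational parameters. These are worst-case statements about particular code formats. They do not rule out other codes with similar redundancy.

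Section II contains definitions and the upper bounds. Section III proves (*i*)–(*iii*), Section IV proves (*iv*), and Section V concludes.

## II. Preliminaries

### A. Context tree codes

Logarithms are base 2. The input $x\in\{0,1\}^N$ is preceded by zeros, and the maximal context depth is $D=O(\log N)$. Contexts are written with the oldest symbol first. The *counts* $(n_s^0,n_s^1)$ record how often context $s$ was followed by 0 and by 1. Their sum is the *population* $n_s$, and $f_s=n_s^1/n_s$ is the *frequency*. The *sibling* of $s$ is obtained by complementing its oldest symbol.

The Krichevsky–Trofimov estimator assigns the symbol 0 the probability
$$\kappa_s=\frac{2n_s^0+1}{2n_s+2}.$$
Let $P_e(s)$ be the resulting probability of all the symbols that followed $s$, and let $P_{ML}(s)$ be their maximum likelihood under a memoryless source. Both equal 1 if $n_s=0$. Otherwise [2],
$$\frac{P_{ML}(s)}{2\sqrt{n_s}}\le P_e(s)\le P_{ML}(s).\tag{1}$$

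A context tree $\mathcal S$ of depth at most $D$ has weight
$$W(\mathcal S)=2^{-\Gamma(\mathcal S)}\prod_{s\text{ a leaf of }\mathcal S}P_e(s),$$
where $\Gamma(\mathcal S)$ is its number of nodes of depth less than $D$. We study three *adaptive codes*.

- The **Markov code** uses $\kappa_s$ for the current depth-$D$ context $s$.
- The **semi-predictive code** [10] first sends the MDL tree, which maximizes $W$ for the counts of the entire input. The tree is found by bottom-up pruning, with ties pruned. The code then uses $\kappa_s$, computed from past symbols, at the current leaf $s$.
- **CTW** [2] averages $\kappa_s$ at the current leaf over all trees, with weights proportional to $W$ for the past counts.

We allow a *refresh period* $\Delta\ge1$: the past counts used for $x_i$ are those of the first $\Delta\lfloor(i-1)/\Delta\rfloor$ symbols. There are then $E=\lceil N/\Delta\rceil$ *epochs*. The usual codes have $\Delta=1$. In contrast, a **two-pass code** sends a tree and a fixed probability for each leaf.

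The next lemma lets us treat the adaptive codes together. Let $w$ be the precision of the coder, and let
$$M\ge64\,[\,w+2+(D+1)(4+\log N)\,].\tag{2}$$
A depth-$D$ context is *separated* if it and its sibling both have population at least $M$, and their frequencies differ by at least $1/8$.

**Lemma 1.** *If $s$ is separated, then $s$ is a leaf of every tree that maximizes $W$. The trees in which it is not a leaf carry a fraction at most $2^{-w-2}$ of the total weight.*

*Proof.* Suppose that a leaf $u$ of $\mathcal S$ is a proper suffix of $s$. Form $\mathcal S'$ by splitting nodes along the path from $u$ to $s$. This adds at most $2D$ nodes, and replaces $u$ by at most $D+1$ leaves $t$, which include $s$ and its sibling $\bar s$. By Pinsker's inequality, the maximum log likelihood increases by
$$\sum_t n_t\,\mathrm{KL}(f_t\|f_u)\ge2M[(f_s-f_u)^2+(f_{\bar s}-f_u)^2]\ge M/64.$$
Hence (1) gives
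$$\log\frac{W(\mathcal S')}{W(\mathcal S)}\ge\frac M{64}-2D-(D+1)\Big(1+\frac12\log N\Big)\ge w+2+\log D.$$
The map $\mathcal S\mapsto\mathcal S'$ is at most $D$-to-one, and both claims follow. ∎

### B. Arithmetic coding

We fix a precision $w=w(N)$ with $\log N\le w=O(\log N)$. The coder holds an interval, initially $[0,1)$, that consists of $R$ units of length $2^{-e}$, where $2^{w-1}<R\le2^w$. It encodes a symbol as follows.

1. Round the probability of 0 to the nearest multiple $p$ of $2^{-w}$ in $(0,1)$.
2. Compute an integer $\sigma=\sigma(R,p)$ with $0<\sigma<R$ and $|\sigma-Rp|<1$.
3. Keep the lower $\sigma$ units for a 0, or the upper $R-\sigma$ units for a 1. Then halve the unit until $R>2^{w-1}$ again.

Any rule $\sigma$ computable in time polynomial in $w$ is allowed. Note that the interval determines $R$ and $e$, and that the split is exact whenever $Rp$ is an integer. The codeword is the header, if any, followed by the $e$-bit left endpoint of the final interval.

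### C. Parallel computation

A computation is *fast* if it takes polylogarithmic time on polynomially many processors. NC is the class of problems with fast algorithms. Evaluating a topologically ordered circuit of constants and two-input NAND gates is P-complete under fast reductions [11], [12].

The *decoding problem* is to find $x_i$ given $N$ in unary, $D$, $\Delta$, $i$, and the codeword of $x$. It belongs to P. The following upper bounds use the standard parallel simulation of automata [13] and are not work-efficient.

**Theorem 1.** *The three adaptive codes have fast encoders, and can be decoded in $E\,\mathrm{polylog}\,N$ time on polynomially many processors. A two-pass code has a fast decoder.*

*Proof.* Given the counts, the MDL tree and the CTW probabilities are obtained by $D$ levels of arithmetic on a tree of polynomial size [2], [10]. The numbers have polynomially many bits, so this is fast [14].

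The encoder knows all the counts and computes all $N$ probabilities simultaneously. Each symbol then defines a map on the polynomially many values of $R$. Prefix composition gives every $R$, prefix sums give every $e$, and the left endpoint is a sum of at most $N$ known terms.

Within an epoch, the decoder's configuration consists of the position, the last $D$ symbols, $R$, $e$, and the index of the unit that contains the code point. There are polynomially many configurations. We compute all their successors and traverse the epoch by pointer jumping, after which we update the counts. A two-pass code requires just one such traversal. ∎

## III. Hardness of Adaptive Decoding

### A. Overview

The decoder's counts will serve as memory. A visit to a context writes a bit by changing the context's probability, and a later visit reads it. The difficulty is that the reduction must produce the codeword without knowing these bits, and even a tiny error in the interval soon corrupts the decoding. We therefore arrange for different symbols, under different counts, to produce *exactly the same interval*.

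For $0<\eta\le1/8$, put
$$\beta=\eta(1+2\eta),\qquad\gamma=(1-\eta)(1-2\eta),\qquad U=\frac{3+\beta}4=\frac12+\eta+\frac\gamma4.$$
The symbols $1,0,0,1$ with probabilities $\frac12-\eta,\ \frac12,\ 1-\eta,\ \beta$ narrow $[0,1)$ through
$$[\tfrac12+\eta,1),\quad[\tfrac12+\eta,\tfrac34+\tfrac\eta2),\quad[\tfrac12+\eta,U),\quad[U-\tfrac{\beta\gamma}4,U).\tag{3}$$
The symbols $1,1,0,1$ with probabilities $\frac12,\ \frac12,\ \beta,\ \gamma$ narrow it through
$$[\tfrac12,1),\quad[\tfrac34,1),\quad[\tfrac34,U),\quad[U-\tfrac{\beta\gamma}4,U).\tag{4}$$
For example, with $\eta=1/8$ both end at $[3127/4096,3232/4096)$. The second symbol reports whether the first probability had been changed, and the interval retains no record of the answer.

We next translate a circuit into a program, and the program into a set of contexts. A training prefix then gives these contexts the probabilities required by (3) and (4).

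### B. Programs

A program has a one-bit accumulator $v$ and one-bit registers, initially 0. There are two instructions:
$$\text{STORE }r:\quad r\leftarrow v,\ \ v\leftarrow\neg v;\qquad\qquad\text{NAND }r:\quad v\leftarrow\neg(v\wedge r).$$
Let NOT denote a STORE to a register used nowhere else. Let ONE denote a NOT followed by a NAND with a register used nowhere else; it sets $v=1$.

Consider a circuit with $n$ gates, including constants, listed in $d$ levels. Each gate is fed by earlier levels, and the output gate is last. Give each wire its own register. For a gate with incoming wires $r_1,r_2$, the instructions

$$\text{ONE; NOT; NOT; NAND }r_1\text{; NOT; NAND }r_2\text{; NOT}$$

leave the complement of its value in $v$. For a constant, ONE and one or two NOTs do the same. Follow these by "NOT; STORE $r$" for each outgoing wire $r$. Insert $\Delta$ NOTs between levels, and end with a NOT, which leaves the output in $v$.

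The program has $J=O(\nu)$ instructions, where $\nu=n+d\Delta$. It begins and ends with NOT, and has two further properties.

- A register occurs either in a single instruction, or in one STORE and one NAND at least $\Delta$ instructions later. In the second case it is *shared*.
- Every NAND, and every STORE to a shared register, immediately follows a STORE.

### C. The template

Number the registers from 0, and let $\ell=\lceil\log2J\rceil$. For an $\ell$-bit integer $j$, the *label* $\lambda_j$ consists of $111110$ followed by the word $b10$ for each bit $b$ of $j$. Its length is $k=3\ell+6$. Define
$$\Lambda_r=\lambda_{2r}\,\lambda_{2r+1}\,01011011,\qquad D=2k+20.$$
The *template* is the cyclic word obtained from the program by the substitutions
$$\text{STORE }r\ \mapsto\ {*}01\,\Lambda_r\,01,\qquad\text{NAND }r\ \mapsto\ {*}01101\,\Lambda_r\,1.$$
The *slots* $*$ will hold the successive values of the accumulator.

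A *factor* is a word that occurs in the template under some filling of the slots, whether or not that filling is a correct computation. Factors of length $D$ are *windows*, and factors of length $D-1$ are *junctions*. No factor contains $000$, and $111110$ occurs only at the start of a label.

For each instruction, we number the positions so that its $\Lambda_r$ occupies $13,\dots,D$. Its input slot $h$ and output slot $g$ are then at
$$(h,g)=(10,D+3)\ \text{ for STORE},\qquad(h,g)=(7,D+2)\ \text{ for NAND}.$$
For a shared register, positions $0,\dots,D+1$ read
$$\begin{aligned}\text{STORE}:&\quad0\ \ 101\ 101\ 101\ {*}01\ \Lambda_r\ \ 0,\\ \text{NAND}:&\quad1\ \ 101\ 101\ {*}01\ 101\ \Lambda_r\ \ 1.\end{aligned}\tag{5}$$
In either instruction, positions $1,\dots,D$ spell the *cell* $C_r=(101)^4\Lambda_r$ exactly when the input is 1.

**Lemma 2.**
*(a) If a factor of length between $D-4$ and $D$ occurs at two places in the template, then these places have the same coordinates, within $1,\dots,D$, in the two instructions of a shared register. In particular, the cells are the only windows that occur twice.*

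*(b) If a word of length $D$, $D+1$, or $D+2$ begins and ends with junctions, then all its subwords of length $D$ are windows.*

*Proof.* (a) Consecutive labels start at most $k+16$ positions apart, so a factor of length at least $D-4=2k+16$ contains a whole label. This identifies the register and the coordinates. By (5), a factor common to both instructions avoids positions 0 and $D+1$.

(b) Choose an occurrence of each junction. Their overlap has length at least $D-4$. If it is at the same place in both occurrences, the whole word is a factor. Otherwise (a) applies. The overlap then covers positions 7 and 10, so both fillings spell $C_r$ in positions $1,\dots,D$. A subword of length $D$ cannot contain both position 0 and position $D+1$, so it agrees with one of the two fillings. ∎

### D. Prescribed counts

Let $m\ge2^{22}$ be the smallest power of two for which $M=m/4-1$ satisfies (2). Put $\eta=1/m$ and $T=m^3$. The counts $(M,M)$ give $\kappa=1/2$, and $(M+1,M)$ give $\kappa=1/2+\eta$.

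Table I prescribes counts for the window that precedes each position of an instruction. Here $v$ and $v'$ are the contents of slots $h$ and $g$; a window contains every slot on which its entry depends. A cell receives the same entry at both of its places. Positions $D+h-1$ and $D+h$ hold ones because they lie among the first five symbols of the next label.

**Table I.** Prescribed counts.

| Position | Symbol | Case | Counts $(n^0,n^1)$ | Probability of the symbol |
|---|---|---|---|---|
| $D-1$ | 1 | | $(m^5/2-1,\ 0)$ | $m^{-5}$ |
| $D$ | 1 | STORE | $(M,M)$ | $1/2$ |
| $D$ | 1 | NAND | $(3M+1,M)$ | $1/4$ |
| $D+1$ | 0 or 1 | | $(M,M)$ | $1/2$ |
| $D+2$ | 1 | STORE | $(M+v,M)$ | $1/2-v\eta$ |
| $g+1$ | 0 | $v'=0$ | population $\approx2T$ | $1-\eta$ |
| $g+1$ | 0 | $v'=1$ | population $\approx4T$ | $\beta$ |
| $g+2$ | 1 | $v'=0$ | population $\approx4T$ | $\beta$ |
| $g+2$ | 1 | $v'=1$ | population $\approx T$ | $\gamma$ |
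| $D+h-1$ | 1 | $v=1$ | $(3T+1,T)$ | $1/4$ |
| $D+h$ | 1 | $v=0$ | $(3T+1,T)$ | $1/4$ |
| all other cases | | | $(T,T)$ | $1/2$ |

An entry marked $\approx$ means counts that give exactly the stated probability, with population within $m^2$ of the stated value. To obtain them, write the required $\kappa$ as $a/2^j$ with $a$ odd and $2^j\le m^2$. Take $2n^0+1=ta$ and $2n^1+1=t(2^j-a)$ for odd $t$. The resulting populations are $2^j$ apart.

### E. Training

**Lemma 3.** *There is a sequence $z$ of length $O(JD^2m^5)$, computable fast, in which every window has its prescribed counts. Moreover, every window and its sibling have populations at least $M$ and frequencies at least $1/5$ apart.*

*Proof.* **Local tables.** For each junction $u$, we choose nonnegative integers $F(aub)$, $a,b\in\{0,1\}$, which form a $2\times2$ table with rows $au$ and columns $ub$. We require that

- if $au$ is a window, its row equals its prescribed counts;
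- if $ub$ is a window, its column sums to its prescribed population;
- both rows sum to at least $M$, and their frequencies differ by at least $1/5$.

Consecutive slots are $D-7$ or $D-5$ positions apart, so no junction has a slot on both sides. By Lemma 2(a), the following cases are exhaustive.

1. *$u$ follows a slot.* Both rows are prescribed, as $(3T+1,T)$ and $(T,T)$. The only column that is a window is $u1$, which has population $2T$.
2. *$u$ is a prefix of a cell.* The rows are $(M,M)$ and $(3M+1,M)$. The only column that is a window is the cell $u1$, which has population $2M$.
3. *$u$ precedes a slot.* One row is $(T,T)$. The column sums force the other row to be within $m^2$ of $(T,3T)$ in each entry.
4. *$u$ is a suffix of a cell.* One row is $(M,M)$. The column sums $2M+1$ and $2T$ force the other row to be $(M+1,2T-M)$.
5. *Exactly one row $au$ and one column $ub$ are windows.* Let $q=n_{ub}-n_{au}^b$, and let a bar denote the complement. Set $F(\bar aub)=q$. Set $F(\bar au\bar b)=0$ if $n_{au}^b\le n_{au}/2$, and $F(\bar au\bar b)=3q$ otherwise.

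The requirements are immediate in cases 1–4. In case 5 the frequencies differ by at least $1/4$, provided that $q\ge M$. We check this according to the position of $b$.

- At $D-1$, $D$, $D+1$, and at $D+2$ in a STORE, we have $n_{au}^b\le M$ and $n_{ub}\ge2M$.
- At $g+1$ with $v'=0$, we have $n_{au}^b\le2T+m^2$ and $n_{ub}\ge4T-m^2$.
- At $g+1$ with $v'=1$, we have $n_{au}^b\le10m^2$ and $n_{ub}\ge T-m^2$.
- Elsewhere, $n_{au}^b\le T+m^2$ and $n_{ub}\ge2T$.

**Gluing.** Take $F(aub)$ copies of each word $aub$. For each window, equally many copies end with it and begin with it. Match these copies in any fixed order, and glue matched copies along the window.

Successive windows in a chain precede successive positions. A window that precedes a position $D-1$ has $n^1=0$, so it is never followed by another window. Hence there are no cycles, and each chain spells a *piece* of length $O(D)$. The first and last length-$D$ subwords of a piece are not windows. Let $z$ be the concatenation of all pieces, with $000$ before and after each one.

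We claim that the only junctions occurring in $z$ are the middle words $u$ of the copies. A junction does not contain $000$. Any other occurrence would therefore lie one, two, or three positions before the first middle word of a piece, or after the last one. By Lemma 2(b), the first or last length-$D$ subword of that piece would then be a window, which is a contradiction. Thus each $aub$ occurs exactly $F(aub)$ times.

There are $O(JD)$ junctions and $O(m^5)$ copies for each, which gives the length bound. All chains can be traced simultaneously in $O(D)$ steps. ∎

### F. Running the program

Let $s_0$ be the window that precedes position $D-1$ of the first instruction, with its slot set to 0. Let $a$ be the template symbol before it. Define
$$y=0^j\,z\,0^\Delta\,\bar a\,s_0.$$
Obtain $x$ by appending to $y$ the *run*: one full turn of the template, continuing from $s_0$, with each slot holding the true output of the preceding instruction. We choose $j$ so that $|x|=N$.

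**Theorem 2.** *Fix $c\ge2$. Consider a circuit with $n$ gates in $d$ levels and a refresh period $\Delta$, where $\nu=n+d\Delta$ is sufficiently large. For every $N$ with $\nu\log^{13}\nu\le N\le\nu^c$, there are a depth $D\le7\log\nu$, a sequence $x\in\{0,1\}^N$, and an index $i$ such that $x_i$ is the output of the circuit. The numbers $D$ and $i$, and the codeword of $x$ under each adaptive code, can be computed in $\mathrm{polylog}\,\nu$ time on $\mathrm{poly}(\nu)$ processors.*

*Proof.* We have $D=6\ell+32\le7\log\nu$ and $m=O(\log^2\nu)$. Hence $m^5\le2^w$, and the length of $x$ before padding is $O(\nu\log^{12}\nu)$. Let $i$ be the last slot of the run. It remains to find the codeword without knowing the contents of the slots.

**Probabilities.** By the argument in Lemma 3, the part of $y$ after $z$ changes no count of a window, and adds one count to one sibling. The zeros $0^\Delta$ ensure that the counts of $z$ are in force when the run starts.

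Every context in the run is a window. By Lemma 2(a), each window is visited at most once, except for the cells, which are visited at most twice. All windows therefore remain separated. The probabilities in Table I, and $1/2\pm\eta$, are multiples of $2^{-w}$. By Lemma 1, all three codes use exactly $\kappa_s$, after rounding, at each window $s$ of the run.

Thus Table I gives the probabilities, except at the second visit to a cell. By (5), such a visit occurs exactly when NAND $r$ is executed with $v=r=1$. The first visit emitted a 0 at least $\Delta$ symbols earlier, so the counts in force are $(M+1,M)$. Consequently, in both types of instruction, the symbol 1 at position $g-1$ has probability
$$\tfrac12-\eta\ \ \text{ if the output is }v'=0,\qquad\tfrac12\ \ \text{ if the output is }v'=1.\tag{6}$$

**Exact splits.** The symbol at position $D-1$ has probability $m^{-5}$, so at most $2^w/m^5$ units are kept. The unit is then halved at least $5\log m$ times, which makes $R$ a multiple of $m^5$.

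At the positions $D,\dots,D+h$, of which there are at most eleven, all probabilities are dyadic. The product of their denominators is at most $4^{11}m^4\le m^5$. Every split at these positions is therefore exact, whichever rule $\sigma$ is used.

**Independence from the data.** Suppose that the interval before position $D-1$ of an instruction is given. Up to position $g-2$, the symbols and probabilities do not depend on $v$ or $v'$. By (6), positions $g-1,\dots,g+2$ carry out either (3) or (4), with the same result.

The only remaining dependence is at positions $D+h-1$ and $D+h$. There the symbols $1,1$ have probabilities $\frac14,\frac12$ or $\frac12,\frac14$, and both choices keep the top eighth of the interval. Hence the interval before position $D-1$ of the next instruction does not depend on $v$ or $v'$.

**The header.** For the semi-predictive code, the MDL trees of $x$ and $y$ coincide. Indeed, by Lemma 1 both contain every window as a leaf. The remaining pruning decisions are made within subtrees that contain no window, and the run does not change the counts in those subtrees.

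**The codeword.** Construct $y$, and compute the header and the probabilities of its symbols. Append the symbols and probabilities that each instruction would use if $v=0$ and $v'=1$. This list need not describe a consistent computation, but we have shown that it yields the same final interval as $x$. Applying the fast arithmetic encoder of Theorem 1 to the list gives the codeword of $x$. ∎

**Corollary 1.** *Fix $0<\epsilon<1$ and one of the three adaptive codes. In (b) and (c), times are worst-case, all algorithms use polynomially many processors, and the decoder handles every $D\le7\log N$.*

*(a) Decoding with $\Delta=1$ is P-complete, even for $D\le\epsilon\log N$.*

*(b) If decoding with $\Delta=1$ takes $O(N^{1-\epsilon})$ time, then every topologically ordered circuit of size $n$ can be evaluated in $n^{1-\epsilon}\,\mathrm{polylog}\,n$ time.*

*(c) If decoding takes $E^{1-\epsilon}\,\mathrm{polylog}\,N$ time for every $\Delta$, then every circuit of size $n$ given in $d$ levels can be evaluated in $d^{1-\epsilon}\,\mathrm{polylog}\,n$ time.*

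*Proof.* For (a) and (b), give each gate its own level, so that $\nu=2n$. For (a), take $N=\nu^c$ with an integer $c\ge7/\epsilon$. For (b), take $N=\lceil\nu\log^{13}\nu\rceil$. For (c), take $\Delta=n$ and $N=\lceil\nu\log^{13}\nu\rceil$, so that $E=O(d\log^{13}n)$. ∎

## IV. Exact Arithmetic

The fast two-pass decoder of Theorem 1 relies on finite precision as well as on fixed parameters. An *exact* coder divides its interval in the exact ratio of the conditional probabilities. Its low-order digits can then replace the counts as memory.

**Theorem 3.** *The following problem is P-complete. We are given $N$ in unary, an index $i$, and a binary tree source of depth $O(\log N)$ whose probabilities are positive rationals with $O(\log N)$-bit numerators and denominators. Find $x_i$, where $x\in\{0,1\}^N$ is the sequence whose exact coding interval contains $1/2$.*

*Proof.* Sequential decoding uses rationals of polynomial length, so the problem is in P. For hardness, take the program of Section III-B with $\Delta=1$ and initial accumulator 1.

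**Steps.** The sequence will consist of $O(J^2)$ *steps*. Each step is a data bit followed by a label, formed as in Section III-C, that encodes the step number. The first data bit will be 1. A context as long as three steps then determines the step number, the position within the step, and the data bits of this step and the two previous ones, as far as they have appeared. A full tree of depth $O(\log J)$ can let its probabilities depend on all of these. Unused contexts receive probability $1/2$.

Rescale the current interval to $[0,1)$, and let the code point lie at $1/2+\delta$. Initially $\delta=0$. A step first splits the interval at a threshold $\tau$, which determines the data bit. The label can then narrow the interval to any target strictly inside the selected part: move the upper endpoint by equal amounts at the zeros of the label, and the lower endpoint by equal amounts at its ones. If the target has center $1/2+\mu$ and width $\rho$, then
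$$\delta\leftarrow(\delta-\mu)/\rho.$$
The label is indeed decoded provided that the new $|\delta|$ is less than $1/2$.

If $|\mu|<(1-\rho)/2$, we can *force* either data bit by placing $\tau$ midway between the target and an end of $[0,1)$. All thresholds and targets below are rationals of $O(\log J)$ bits, and so are the resulting probabilities.

**Invariant.** Let $t(r)$ be the index of the instruction that reads a shared register $r$, and identify $r$ with its value. Before instruction $t$, the last data bit, if there is one, will equal $v$, and
$$\delta=\frac14\sum_r r\,16^{\,t-t(r)}.\tag{7}$$
The sum is over shared registers that have been stored and not yet read. The terms with $t(r)>t$ contribute at most $1/60$.

**NAND $r$.** Take a step with $\tau=5/8$. By (7), its data bit is $r$. Choose $\mu=r/4$ and $\rho=1/8$. Then force the bit $\neg(v\wedge r)$ with $\mu=0$ and $\rho=1/2$. These steps remove the term of $r$ from (7) and multiply the others by 16.

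**STORE $r$.** Here $0\le\delta\le1/60$. We must implement $\delta\leftarrow16(\delta+v\xi)$, where $\xi=16^{t-t(r)}/4$ if $r$ is shared, and $\xi=0$ otherwise. Note that $\xi$ may be exponentially small.

Let $K=4J+3$, let $Q$ be a power of two in $(2K,4K]$, and put $\theta=1-1/Q$. We use three groups of forced steps, with numbers $b_j$ and $\xi'$ to be chosen.

1. For $j=0,\dots,K-1$, force $v$ with $\rho=\theta$ and $\mu=-vb_j/Q^3$, where $b_j$ is an integer and $|b_j|<Q$.
2. For $j=K+1,\dots,2K$, force $v$ with $\rho=(j-1)/(j\theta)<1$ and $\mu=0$.
3. Force $\neg v$ with $\rho=1/8$ and $\mu=-2v\xi'$, where $0\le\xi'\le1/64$.

The widths in the first two groups multiply to $1/2$. The overall effect is therefore the required one if
$$\xi=\xi'+Q^{-3}\sum_{j<K}b_j\theta^j.\tag{8}$$

If $\xi=0$ or $\xi\ge Q^{-3}$, take $\xi'=\xi$ and all $b_j=0$. Otherwise $\xi Q^3=2^{-q}$ with $1\le q<K$, and we take $\xi'=0$. Let $a_j$ be the least nonnegative residue of $Q^j(Q-1)^{-j}$ modulo $2^qQ$, and put
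$$b_j=2^{-q}(a_j-\theta a_{j+1})=\frac{Qa_j-(Q-1)a_{j+1}}{2^qQ}.$$
These are integers with $|b_j|<Q$. Since $a_0=1$ and $a_K=0$, the sum in (8) telescopes to $2^{-q}$, as required.

The partial sums are $2^{-q}(1-\theta^ja_j)$, which are smaller than $Q$ in absolute value. Also $\theta^{-K}\le2$. Hence $|\delta|\le2(1/60+Q^{-2})<1/2$ throughout the first two groups, and (7) holds after the third.

Finally, $(Q-1)^{-1}\equiv-(1+Q+\dots+Q^{K-1})$ modulo $2^qQ$, so all the $a_j$ can be computed fast by integer multiplication. The source is thus computable fast, and the last data bit is the output of the circuit. ∎

The source in Theorem 3 is part of the input. We do not claim that it is the MDL source of the decoded sequence.

## V. Conclusion

The algorithm of [1] sends its parameters in advance and uses logarithmic precision. With these two features, even a single stream can be decoded in polylogarithmic parallel time. Replacing the fixed parameters by adaptive estimates makes decoding P-complete, and so does allowing exact arithmetic with an arbitrary given source. For the adaptive codes, the parallel time is governed by the number of refreshes, in the sense of Theorem 1 and Corollary 1(c).

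Two questions remain open. Our hard sequences are carefully constructed, and we do not know whether CTW can be decoded fast on typical outputs of a tree source. We also do not know whether exact arithmetic decoding is P-complete for a single source that does not depend on $N$.
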